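# Exact minimax constants for estimating the mean function of densely sampled spatio-temporal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Qiu (2022) estimated the mean function of spatio-temporal data by a covariance-weighted local smoother. The best order of their pointwise error bound is $n^{-2/5}$, where $n$ is the number of observation times. We find the best constant in the densely sampled regime where this order is reached, for a known Hölder class and at interior times. Both equal-tailed error bounds at a point and uniform error bounds are treated. The constant is the value of a convex problem that involves the whole spatial long-run covariance function. Under moment and mixing conditions, a three-step estimator that does not know this function comes arbitrarily close to the constant. For Gaussian errors with a regular locally stationary covariance, no estimator does better. For the same errors, estimators confined to a shrinking spatial neighborhood obey a second lower bound. It is strictly larger exactly when the long-run covariance between the target and some other site exceeds, in absolute value, the long-run variance at the target.

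**Keywords** Confidence band · Exact constant · Local smoothing · Long-run covariance · Optimal recovery · Spatio-temporal data

## 1 Introduction

Environmental and epidemiological variables are often recorded at $n$ times and at about $m$ sites per time, with errors that are correlated in both time and space. This paper determines, to first order and for large $m$, how much the correlation can help in estimating the mean function.

Yang and Qiu (2022) proposed a local linear smoother weighted by an estimated covariance matrix. For a twice differentiable mean $\lambda$ on a planar region, their Theorem 1 states that at each point
$$\widehat\lambda(t,s)-\lambda(t,s)=O_p\{h_t^2+h_s^2+(nh_t)^{-1/2}\}. \tag{1}$$
Its assumptions include exponential tails, exponential mixing and $\log n=O(mh_s^2)$. The best order in (1) is $n^{-2/5}$, and it requires $m$ to be at least of order $n^{2/5}\log n$. The bound does not show what is gained by using the covariance.

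Related results have been obtained for functional data. Liebl (2019) derived the limit distribution of the unweighted local linear estimator for independent curves. Dette and Wu (2021) constructed confidence surfaces for locally stationary functional time series, and Heinrichs (2025) studied local linear regression in Banach spaces. Dette and Hu (2026) gave uniform rates for spatially dependent curves, and Patilea and Saidi (2026) gave minimax rates for sparse longitudinal designs. For clustered data, the value of covariance weighting was examined by Lin and Carroll (2000), Welsh et al. (2002), Wang (2003) and Chen et al. (2008). The gains found there come from cluster members whose covariates lie outside the smoothing window, whereas all sites in our problem share the same observation time. Welsh and Yee (2006) obtained the bias and variance of weighted smoothers for vector responses. Exact minimax constants are known for a single series with white noise (Korostelev 1993; Donoho 1994a, b). We are not aware of such constants for the spatio-temporal problem.

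We replace the order in (1) by an explicit bound $\Psi(t,s)(\kappa^2/n)^{2/5}$, valid at interior times when a bound on the second derivatives of $\lambda$ is known. A new three-step estimator attains it, up to a factor arbitrarily close to one, in two senses. First, its error in each direction stays below the bound with asymptotic probability at least $\Phi(\kappa)$, where $\Phi$ is the standard normal distribution function. This needs $m/n^{2/5}\to\infty$, more than two moments and polynomial mixing. Second, with $\kappa^2=(2/5)\log n$, the bound holds simultaneously over time and space. This needs $m\ge cn^{2/5}\log n$, moments of all orders and faster than polynomial mixing. The monitoring sites may be the same at all times.

For Gaussian errors with a regular locally stationary covariance, neither statement can be improved by any estimator, even one that knows the covariance. We also show that local smoothing then loses efficiency in general. If the long-run covariance is continuously differentiable, the loss occurs at every interior site where the long-run variance has a nonzero spatial gradient.

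Several ingredients are borrowed. The duality between linear estimation and optimal recovery is due to Donoho (1994a); see also Armstrong and Kolesár (2018). The uniform lower bound adapts the many-bump argument of Korostelev (1993) and Donoho (1994b). Using other equations with correlated errors goes back to Zellner (1962). Our first step is the presmoothing of Zhang and Chen (2007), and our second is a block-difference estimator like that of Wu and Zhao (2007).

Section 2 describes the method for general smoothness and dimension. Section 3 states its properties, Sect. 4 works through three error models, and Sect. 5 discusses limitations. All proofs are in the Appendix.

## 2 A nonlocal smoothing approach for estimating the mean function

### 2.1 The spatio-temporal regression model

At time $t_i=i/n$, a response is observed at $m_i\ge m$ sites $s_{ij}$ in a compact set $\Omega\subset\mathbb R^d$:
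$$y(t_i,s_{ij})=\lambda(t_i,s_{ij})+\varepsilon_0(t_i,s_{ij})+\varepsilon_1(t_i,s_{ij}). \tag{2}$$
Here $\varepsilon_0$ is a correlated field and $\varepsilon_1$ is measurement error, possibly zero. Their laws may depend on $n$. Write $\varepsilon=\varepsilon_0+\varepsilon_1$ and $z=(t,s)$.

Fix $\beta\ge1$, and put $p=\lceil\beta\rceil-1$ and $\gamma=1/(2\beta+1)$. For a function $\phi$ on a Euclidean space, let
$$[\phi]=\sup_{u\ne u'}\frac{\|D^p\phi(u)-D^p\phi(u')\|}{|u-u'|^{\beta-p}},$$
where $\|\cdot\|$ is the operator norm. For given $L,M>0$, the mean belongs to the class $\mathcal M$ of functions on $\mathbb R^{1+d}$ with $[\lambda]\le L$ and $|\lambda|\le M$. These functions have a common Lipschitz constant. The case in (1) is $\beta=d=2$.

The dependence will enter through the long-run covariance $G_t(x,x')$ of $\varepsilon_0$ near time $t$, defined in (A3) below. Its diagonal $g(z)=G_t(s,s)$ corresponds to the spectral density at frequency zero in Yang and Qiu (2022).

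### 2.2 Three-step estimation

**Step 1: spatial smoothing.** Fix a time $t_i$, a point $x\in\Omega$ and a bandwidth $b\le1$. For the ball $D(x,\rho)$, let $U_j$ be the vector of monomials of degree at most $p$ in $(s_{ij}-x)/\rho$. Call the ball *stable* if it contains a site and the average of $U_jU_j^T$ over its sites has smallest eigenvalue at least a constant $c_0$.

Let $\rho_i(x)$ be the first radius among $b,2b,4b,\ldots$, not exceeding 1, whose ball is stable. Let
$$Y_i(x)=\sum_jw_{ij}(x)\,y(t_i,s_{ij})$$
be the value at $x$ of the least squares polynomial of degree $p$ on that ball. If no ball is stable, set $w_{ij}(x)=0$ and $\rho_i(x)=1$.

**Step 2: covariance estimation.** Let $\ell=\lfloor n^{1/3}\rfloor$, and let $I_1,\ldots,I_{2\ell}$ be the consecutive blocks of $\ell$ indices that follow $\lfloor nt\rfloor$. Define
$$Z_k(x)=\frac1{\sqrt{2\ell}}\Big\{\sum_{i\in I_{2k}}Y_i(x)-\sum_{i\in I_{2k-1}}Y_i(x)\Big\},\qquad
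\widehat G_t(x,x')=\frac1\ell\sum_{k=1}^{\ell}Z_k(x)Z_k(x').$$
This estimate is automatically positive semidefinite.

**Step 3: temporal smoothing at several sites.** Fix a dense sequence $x_1,x_2,\ldots$ in $\Omega$, and put $x_0=s$. A *filter* is a sequence $F=(J_0,J_1,\ldots)$ of compactly supported functions in $L^2(\mathbb R)$, only finitely many of them nonzero, such that
$$\int J_0Q=Q(0),\qquad \int J_rQ=0\quad(r\ge1)$$
for all polynomials $Q$ of degree at most $p$. For a filter with continuous components and a bandwidth $h$, define
$$\widehat\lambda_F(z)=\frac1{nh}\sum_{r\ge0}\sum_{i=1}^nJ_r\Big(\frac{t_i-t}h\Big)Y_i(x_r). \tag{3}$$
The term $r=0$ is an ordinary kernel smoother at $s$. Each other term cancels part of its noise, at the price of some bias.

### 2.3 Selection of the filter and the bandwidths

The bias and variance of (3) are governed by
$$B(F)=\sup\Big\{a_0(0)-\sum_r\int J_ra_r:\ [a_r]\le1\text{ for all }r\Big\},\qquad
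v(F;G)=\sum_{r,r'}G(x_r,x_{r'})\int J_rJ_{r'}.$$
For $\beta=2$, Taylor's formula gives
$$B(F)=\sum_r\sum_\pm\int_0^\infty\Big|\int J_r(\pm u)(u-u')_+\,du\Big|\,du'.$$
Put
$$U(F;G)=LB(F)+v(F;G)^{1/2},\qquad \Psi(z)=\inf_FU(F;G_t). \tag{4}$$

For an integer $R$, let $\mathcal F_R$ consist of the filters with $J_r=0$ for $r>R$ whose components are continuous, piecewise linear with knots in $2^{-R}\mathbb Z$, and zero outside $[-R,R]$. This is a finite-dimensional affine space, and we take $R$ large enough that it is nonempty. Let $\widehat F$ minimize the strictly convex function
$$U(F;\widehat G_t)+R^{-1}\sum_r\int J_r^2 \tag{5}$$
over $\mathcal F_R$, and let $\widehat\Psi_R(z)$ be the minimum. The final estimator is $\widehat\lambda=\widehat\lambda_{\widehat F}$. Write $F_z$ and $\Psi_R(z)$ for the minimizer and the minimum when $G_t$ replaces $\widehat G_t$.

We take $h=(\kappa^2/n)^\gamma$, so that $h^\beta=\kappa(nh)^{-1/2}$, and we require $b/h\to0$. There are two choices of $\kappa$.

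**(P)** For estimation at a point, $\kappa=\Phi^{-1}(1-\theta)$ with $\theta\in(0,1/2)$, and $mb^d\to\infty$.

**(U)** For estimation on $\mathcal Z=[t_-,t_+]\times\Omega$ with $0<t_-<t_+<1$, we take $\kappa=(2\gamma\log n)^{1/2}$ and $mb^d/\log n\to\infty$. The estimates are computed on a $1/n$-net $\mathcal Z_n\subset\mathcal Z$ of $O(n^{d+1})$ points and extended by their value at the nearest net point.

A suitable $b$ exists in (P) if $m/n^{d\gamma}\to\infty$, and in (U) if $m\ge cn^{d\gamma}\log n$.

## 3 Statistical properties

Let $\alpha(k)$ be the strong mixing coefficient of the sequence of fields $\varepsilon_0(t_i,\cdot)$, maximized over $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following assumptions.

**(A1)** For $x\in\Omega$ and $\rho\le1$, the set $\Omega\cap D(x,\rho)$ contains a ball of radius $c\rho$. At each time, the sites are independent with a common density that is bounded above and away from zero on $\Omega$. Sites at different times may be dependent in any way. The constant $c_0$ is sufficiently small, depending only on these bounds, $d$ and $p$.

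**(A2)** The fields $\varepsilon_0(t_i,\cdot)$ are centered, jointly measurable and independent of the sites. They are mean-square continuous, uniformly in $n$, $i$ and the location. Given the sites, the errors $\varepsilon_1(t_i,s_{ij})$ are centered, mutually independent and independent of $\varepsilon_0$. For some $q>2$ and $a>q/(q-2)$, both errors have uniformly bounded $q$th moments given the sites, and $\alpha(k)\le Ck^{-a}$.

**(A2+)** In addition to (A2), moments of every order are bounded, and $\alpha(k)$ decays faster than every power of $k$.

**(A3)** There is a function $G_t(x,x')$, continuous on $[0,1]\times\Omega^2$ and with $G_t(x,x)>0$, such that
$$\sup_{x,x'}\Big|\frac1{|I|}\operatorname{Cov}\Big\{\sum_{i\in I}\varepsilon_0(t_i,x),\sum_{i\in I}\varepsilon_0(t_i,x')\Big\}-G_{t_I}(x,x')\Big|\to0.$$
This holds along every sequence of blocks $I$ of consecutive indices with $|I|\to\infty$ and $|I|/n\to0$, where $t_I$ is the first time in $I$.

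The last assumption is needed only for the lower bounds.

**(A4)** Given the sites, the errors are jointly Gaussian, and
$$\operatorname{Cov}\{\varepsilon_0(t_i,x),\varepsilon_0(t_k,x')\}=V_{i-k}(t_i,t_k;x,x')$$
for fixed continuous functions $V_j$ with $\sum_j\sup|V_j|<\infty$. For every $\chi\in C_c^\infty(\operatorname{int}\Omega)$, the functions $V_j^\chi(t,t',x)=\int V_j(t,t';x,x')\chi(x')\,dx'$ extend to $\mathbb R^{2+d}$ with summable $C^{p+1}$ norms.

Under (A4), $G_t=\sum_jV_j(t,t;\cdot,\cdot)$.

**Lemma 1** *Assume (A1) and (A2), and fix $F\in\mathcal F_R$ and $z\in(0,1)\times\Omega$. For any bandwidths with $h\to0$, $nh\to\infty$ and $mb^d\ge1$,*
$$\sup_{\lambda\in\mathcal M}E\{\widehat\lambda_F(z)-\lambda(z)\}^2=O\{h^{2\beta}+b^{2\beta}+(nh)^{-1}\}.$$

**Lemma 2** *Assume (A1)–(A3) and (P), and fix $z\in(0,1)\times\Omega$. Then $\max_{r,r'\le R}|(\widehat G_t-G_t)(x_r,x_{r'})|\to0$ in probability, uniformly over $\mathcal M$. With (A2+) and with (U) in place of (P), the convergence is also uniform over $z\in\mathcal Z_n$.*

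Let $\mathbb H$ be the reproducing kernel Hilbert space of $G_t$. For $A\in L^2(\mathbb R;\mathbb H)$, let $A_x(u)$ be the value of $A(u)$ at $x$. Call $A$ *feasible* if $\|A\|\le1$ and every $A_x$ has a version with $[A_x]\le L$.

**Lemma 3** *Under (A1) and (A3),*
$$\Psi(z)=\max\{A_s(0):A\text{ is feasible}\}. \tag{6}$$
*The function $\Psi$ is continuous and positive, and $\Psi_R\downarrow\Psi$ uniformly on $[0,1]\times\Omega$ as $R\to\infty$.*

**Theorem 1** *Fix $z\in(0,1)\times\Omega$, and let $\kappa$ and $h$ be as in (P).*

*(a) Assume (A1)–(A3) and (P), and fix $R$. Uniformly over $\mathcal M$, $\widehat\Psi_R(z)\to\Psi_R(z)$ in probability and*
$$(nh)^{1/2}\{\widehat\lambda(z)-\lambda(z)-\mu_n(\lambda)\}\Rightarrow N\{0,v(F_z;G_t)\},$$
*where $\mu_n(\lambda)$ is nonrandom and $|\mu_n(\lambda)|\le Lh^\beta B(F_z)$. For each choice of sign,*
$$\limsup_{n}\ \sup_{\lambda\in\mathcal M}P\big[\pm\{\widehat\lambda(z)-\lambda(z)\}>h^\beta\widehat\Psi_R(z)\big]\le\theta .$$

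*(b) Assume (A1)–(A4). For every $\epsilon>0$ and all estimators $T_n$,*
$$\liminf_n\ \sup_{\lambda\in\mathcal M}\ \max_\pm P\big[\pm\{T_n-\lambda(z)\}>(1-\epsilon)h^\beta\Psi(z)\big]>\theta .$$

**Theorem 2** *Let $\kappa$ and $h$ be as in (U), so that $h^\beta=(2\gamma\log n/n)^{\beta\gamma}$.*

*(a) Assume (A1), (A2+), (A3) and (U), and fix $R$. Uniformly over $\mathcal M$, $\sup_{\mathcal Z}|\widehat\Psi_R-\Psi_R|\to0$ in probability and*
$$P\big\{|\widehat\lambda(z)-\lambda(z)|\le h^\beta\widehat\Psi_R(z)\text{ for all }z\in\mathcal Z\big\}\to1 .$$

*(b) Assume (A1)–(A4). For every $\epsilon>0$, every nonempty relatively open set $O\subset(0,1)\times\Omega$ and all estimators $T_n(\cdot)$,*
$$\inf_{\lambda\in\mathcal M}P\big\{|T_n(z)-\lambda(z)|\le(1-\epsilon)h^\beta\Psi(z)\text{ for all }z\in O\big\}\to0 .$$

Since $\Psi_R\downarrow\Psi$, the two parts of each theorem match. Theorem 2 also gives a simultaneous confidence band whose limiting width cannot be reduced by a fixed factor on any open region.

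For the comparison with local smoothing, let $c_\beta=\sup\{a(0):[a]\le1,\ \int a^2\le1\}$, and define
$$\Psi_0(z)=c_\beta L^\gamma g(z)^{\beta\gamma},\qquad \Lambda(z)=\max_{x\in\Omega}\frac{|G_t(x,s)|}{g(z)}\ge1 .$$
Thus $\Psi_0$ is the Korostelev–Donoho constant for a single series with variance $g(z)$. Call an estimator of $\lambda(t,s)$ *local* if it uses only responses at sites within distance $r_n$ of $s$, for some nonrandom $r_n\to0$. It may be nonlinear, use all times and depend on the true covariance.

**Theorem 3** *Assume (A1)–(A3).*

*(a) We have $\Lambda^{-\gamma}\Psi_0\le\Psi\le\Psi_0$, and $\Psi<\Psi_0$ if and only if $\Lambda>1$. If $G_t$ has rank one, then $\Psi=\Lambda^{-\gamma}\Psi_0$.*

*(b) For $x\in\Omega$, put $\vartheta=|G_t(x,s)|/G_t(x,x)$ and $\varrho^2=G_t(x,s)^2/\{g(z)G_t(x,x)\}$. Then*
$$\Psi(z)/\Psi_0(z)\le\vartheta^\gamma+(1+\vartheta)^\gamma(1-\varrho^2)^{\beta\gamma}.$$

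*(c) Under (A4), Theorems 1(b) and 2(b) hold for local estimators with $\Psi_0$ in place of $\Psi$.*

Part (c) covers the weighted smoother of Yang and Qiu (2022) whenever its covariance matrix is known or computed from a shrinking neighborhood. It also covers their fully estimated version whenever that is equivalent, to first order and uniformly over $\mathcal M$, to such a smoother. Part (b) shows that the ratio $\Psi/\Psi_0$ is small when some site is much noisier than the target and highly correlated with it.

Our tail, mixing-rate and sampling conditions are weaker than those behind (1), and the upper bounds need no derivatives of the covariance or of the design density. On the other hand, we impose the ball condition in (A1), and we define mixing through whole fields. Assumption (A4) holds for Gaussian errors if the $V_j$ have extensions with summable $C^{p+1}$ norms, which for $\beta=2$ means twice differentiability. We index covariances by the lag because a single continuous covariance function of rescaled time, independent of $n$, is compatible with mixing only if it vanishes. To see this, let $n\to\infty$ at a fixed lag and then let the lag grow.

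The order of $m$ cannot be lowered when the same $m$ sites are used at all times. If $m=o(n^{d\gamma})$, then for each fixed $C$ the ball $D(s,Cn^{-\gamma})$ is empty with probability tending to one. A spatial bump of height $c(Cn^{-\gamma})^\beta$ is then unobservable.

## 4 Three error models

**Autoregressive fields.** Consider a Gaussian autoregression of order one with
$$V_j(x,x')=\sigma(x)\sigma(x')\phi_t^{|j|}\exp(-\phi_s|x-x'|),$$
where $|\phi_t|<1$, $\phi_s>0$, and $\sigma$ is smooth and positive. These fields satisfy (A2+), (A3) and (A4), because $V_j^\chi$ is a smooth function times a convolution with a smooth function. Here
$$\Lambda=\max_x\frac{\sigma(x)}{\sigma(s)}\exp(-\phi_s|x-s|).$$
Yang and Qiu (2022) simulated the case of constant $\sigma$. Then $\Lambda=1$, and the spatial correlation does not affect the minimax constant. If instead $|\nabla\log\sigma(s)|>\phi_s$ at an interior site, then $\Lambda>1$ and every local estimator is strictly suboptimal.

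**Differentiable covariances.** Suppose that $G_t$ is continuously differentiable and $s$ is interior. By symmetry, the gradient of $x\mapsto G_t(x,s)$ at $x=s$ is $\nabla_sg(t,s)/2$. Hence $\Lambda>1$ whenever the long-run variance has a nonzero spatial gradient.

**A common factor.** Let $\varepsilon_0(t_i,x)=\sigma(x)e_i$, where $\sigma$ is smooth and positive and $e_i$ is a stationary Gaussian autoregression. Then $\Lambda=\max\sigma/\sigma(s)$ and $\Psi=\Lambda^{-\gamma}\Psi_0$. To match this accuracy, a local estimator asymptotically needs at least $\Lambda^{1/\beta}$ times as many time points.

The source of the gain is visible here. If $x^*$ maximizes $\sigma$, the common factor cancels from the series $Y_i(s)-Y_i(x^*)/\Lambda$ to first order. The remaining series $Y_i(x^*)/\Lambda$ has the same noise level as $Y_i(s)$, but its trend has Hölder constant only $L/\Lambda$.

## 5 Concluding remarks

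For densely sampled Gaussian data satisfying (A4), the rate in (1) is optimal. The optimal constant is given by (6), and reaching it may require sites far from the target.

The results have several limits. The estimator needs $\beta$ and $L$, and the gain relies on $L$ being a common bound for all sites. The constant is approached as $R\to\infty$, and we give no rate in $R$. There is no gain at the site of largest long-run variance, where $\Lambda=1$, so the unweighted maximum error over all of $\Omega$ keeps its classical constant. We do not treat the endpoints $t=0,1$, sparse designs, lower bounds for non-Gaussian errors, or the exact constant for squared error. Finite-sample performance remains to be studied.

## Appendix: Proofs

Fix $q'\in(2,q)$ with $a(1-2/q')>1$. By interpolation, the continuity in (A2) also holds in $L^{q'}$. All bounds in A.1–A.4 are uniform over $\mathcal M$.

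### A.1 Two auxiliary lemmas

**Lemma A.1** *Let $X_1,\ldots,X_N$ be centered variables with mixing coefficients at most $\alpha(k)$. Let $N=N_n\to\infty$ and $S=\sum X_i$.*

*(i) We have $\operatorname{Var}S\le C\sum\|X_i\|_{q'}^2$. If $\|X_i\|_{q'}\le CN^{-1/2}$ and the indices are cut into $o(N)$ consecutive blocks, the absolute covariances between different blocks sum to $o(1)$.*

*(ii) If $\|X_i\|_q\le CN^{-1/2}$ and $\operatorname{Var}S\to v$, then $S\Rightarrow N(0,v)$.*

*(iii) Suppose that $\alpha(k)$ decays faster than every power, $n^c\le N\le Cn$, and $\|X_i\|_k\le C_kN^{-1/2}$ for every $k$. Then, for all $K,\eta>0$,*
$$P\{|S|>(\operatorname{sd}S+\eta)(2K\log n)^{1/2}\}\le C'n^{-K},$$
*where $C'$ depends only on $K$, $\eta$ and the constants in the hypotheses.*

*Proof* (i) Davydov's (1968) inequality gives
$$|\operatorname{Cov}(X_i,X_{i+k})|\le C\alpha(k)^{1-2/q'}\|X_i\|_{q'}\|X_{i+k}\|_{q'},$$
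and these coefficients are summable. For each fixed lag, only $o(N)$ pairs cross a block boundary. Dominated convergence gives the second claim.

(ii) Truncate each $X_i$ at $N^{-1/2}\log N$ and center it again. By (i), this changes $S$ by $o(1)$ in $L^2$. Cut the indices into alternating blocks of lengths about $N^{1/2-\delta}$ and $N^{1/2-2\delta}$.

By (i), the short blocks contribute $o(1)$ in $L^2$, and the variances of the long-block sums add to $v+o(1)$. These sums are uniformly $o(1)$. By the covariance inequality for bounded variables, their joint characteristic function differs from the product of the marginal ones by $O\{N^{1/2+\delta}\alpha(N^{1/2-2\delta})\}$. Since $a>1$, this is $o(1)$ for small $\delta$. Lindeberg's theorem completes the proof.

(iii) Truncate at $N^{-2/5}$ and center again. This changes the variance by $o(1)$. Outside an event of probability $O(n^{-K})$, it changes $S$ by $o(1)$. Use alternating blocks of lengths about $N^{1/4}$ and $N^{1/8}$. Each block sum is $O(N^{-3/20})$. Round it to a multiple of $N^{-2}$, so that it takes at most $N^2$ values.

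Suppose a variable takes at most $N^2$ values and has mixing coefficient $\alpha$ with another variable. Summing over its values shows that their joint law is within $N^2\alpha$ of the product law in total variation. By induction, the rounded long-block sums can be treated as independent at a cost of $N^3\alpha(N^{1/8})=O(n^{-K})$. The same is true of the short-block sums.

The total variances of the two families are $\operatorname{Var}S+o(1)$ and $o(1)$. For independent centered summands bounded by $M'$ with total variance $V$, Bernstein's inequality bounds the absolute sum by $(2Vx)^{1/2}+M'x$ with probability at least $1-2e^{-x}$. Apply it to both families with $x=K\log n$. □

Write
$$Y_i(x)=\lambda(t_i,x)+\Delta_i(x)+\xi_i(x),\qquad \xi_i(x)=\sum_jw_{ij}(x)\varepsilon(t_i,s_{ij}).$$
Call $(i,x)$ *good* if $D(x,b)$ is stable at time $t_i$ and contains at least $cmb^d$ sites.

**Lemma A.2** *Assume (A1), (A2) and $mb^d\ge1$.*

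*(i) A pair is good with probability at least $1-C\exp(-cmb^d)$. Moreover, $|\Delta_i(x)|\le C\rho_i(x)^\beta$ and $E\rho_i(x)^{2\beta}\le Cb^{2\beta}$.*

*(ii) Given the sites, the pairs $(\xi_i,\varepsilon_0(t_i,\cdot))$ are centered and have mixing coefficients at most $\alpha(k)$. Their values have bounded $q$th moments, and bounded moments of every order under (A2+).*

*(iii) If $b\to0$ and $mb^d\to\infty$, there is $\delta_n\to0$ such that, given the sites, $\|\xi_i(x)-\varepsilon_0(t_i,x)\|_{q'}\le\delta_n$ for all good pairs.*

*Proof* Consider a ball of radius $\rho\le1$. A polynomial with unit coefficient vector has squared integral bounded below over every ball of a fixed radius inside the unit ball. Hence (A1) gives
$$E\big[U_jU_j^T1\{s_{ij}\in D(x,\rho)\}\big]\succeq c\rho^dI,$$
while $P\{s_{ij}\in D(x,\rho)\}\le C\rho^d$. Apply Bernstein's inequality to each entry. For small $c_0$, the ball is stable and contains at least $cm\rho^d$ sites with probability at least $1-C\exp(-cm\rho^d)$. Summing over dyadic radii bounds $E\rho_i(x)^{2\beta}$.

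On a stable ball with $k$ sites, the weights reproduce polynomials of degree $p$ and satisfy $\sum_jw_{ij}^2\le1/(c_0k)$. Therefore $\sum_j|w_{ij}|\le c_0^{-1/2}$, and Taylor's formula bounds $\Delta_i$. If no ball is stable, then $|\Delta_i|\le M$ and $\rho_i=1$. This proves (i).

Part (ii) follows from Minkowski's inequality and the fact that adjoining independent variables does not increase the mixing coefficients. For (iii), the field part is controlled by $L^{q'}$ continuity and $\sum_jw_{ij}=1$. The measurement-error part has norm at most $C(\sum_jw_{ij}^2)^{1/2}$ by the Marcinkiewicz–Zygmund inequality. □

### A.2 Proofs of Lemmas 1 and 2

Put $u_i=(t_i-t)/h$, and define
$$S(F,z)=(nh)^{-1/2}\sum_{r,i}J_r(u_i)\xi_i(x_r),\qquad
\mu(F)=\sum_r\int J_r(u)\lambda(t+hu,x_r)\,du-\lambda(z).$$
The definition of $B$ gives $|\mu(F)|\le Lh^\beta B(F)$. Approximating integrals by Riemann sums, uniformly over bounded subsets of $\mathcal F_R$, we obtain
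$$\widehat\lambda_F(z)-\lambda(z)=\mu(F)+\frac{S(F,z)}{(nh)^{1/2}}+\frac1{nh}\sum_{r,i}J_r(u_i)\Delta_i(x_r)+O\Big(\frac1{nh}\Big). \tag{7}$$

*Proof of Lemma 1* The third term in (7) has $L^2$ norm $O(b^\beta)$, by Lemma A.2(i) and Minkowski's inequality. Given the sites, $S(F,z)$ has bounded variance by Lemma A.1(i). □

Let $S^0$ and $Z_k^0$ denote $S$ and $Z_k$ computed from $\varepsilon_0(t_i,x)$ in place of $\xi_i(x)$ and $Y_i(x)$. Under (P) or (U),
$$\operatorname{Var}S^0(F,z)=v(F;G_t)+o(1),\qquad EZ_k^0(x)Z_k^0(x')=G_t(x,x')+o(1), \tag{8}$$
uniformly in $k,x,x'$, in $z\in\mathcal Z$, and over bounded sets of filters in $\mathcal F_R$. For the first relation, replace $J_r(u_i)$ by a constant on each block of length $\ell=o(nh)$. Then apply (A3) within blocks and Lemma A.1(i) between blocks. The second relation follows in the same way.

*Proof of Lemma 2* Assume (P). The mean function contributes $O(\ell^{3/2}/n)$ to $Z_k$. The $\Delta_i$ contribute $O(\ell^{1/2}b^\beta)=o(1)$ in $L^2$. The differences $\xi_i-\varepsilon_0(t_i,\cdot)$ contribute $o(1)$ in $L^2$, by Lemmas A.1(i) and A.2. It therefore suffices to consider $Z_k^0$.

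Let $W_k$ be a fixed linear combination of the $Z_k^0(x_r)$. By (8) and Lemma A.1(ii), along any sequence of indices $k$, it has a normal limit and its second moment converges to that of the limit. Hence the $W_k^2$ are uniformly integrable. Bounded functions of $W_k$ and $W_{k'}$ have covariance $O\{\alpha(\ell)\}$ when $|k-k'|\ge2$. Truncation and Chebyshev's inequality give the law of large numbers for $W_k^2$, and polarization gives the first claim.

Now assume (U). Only polynomially many pairs $(i,x)$ are used, so all of them are good with probability tending to one. Condition on such sites. The contributions of $\lambda$ and $\Delta_i$ to $Z_k$ are uniformly $o(1)$. Let $Z_k^\xi$ be the remaining part. By Lemma A.2(iii), the second relation in (8) holds for $Z_k^\xi$.

Lemma A.1(iii), Hölder's inequality and the crude bound $\|Z_k^\xi\|_{2j}=O(\ell^{1/2})$ give $\|Z_k^\xi\|_j=O\{(\log n)^{1/2}\}$ for every $j$. Apply Lemma A.1(iii) again, now to the centered products $Z_k^\xi(x)Z_k^\xi(x')/(\ell^{1/2}\log n)$, with $K=d+2$. A union bound shows that all the averages of $Z_k^\xi(x)Z_k^\xi(x')$ are within $O_p\{\ell^{-1/2}(\log n)^{3/2}\}$ of their means. □

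### A.3 Proof of Lemma 3

Write $G=G_t$ and $G_x=G(\cdot,x)$, so that $A_x(u)=\langle A(u),G_x\rangle$. For any filter,
$$\sup_{\|A\|\le1}\sum_r\int J_rA_{x_r}=v(F;G)^{1/2}. \tag{9}$$
Thus every feasible $A$ satisfies $A_s(0)\le U(F;G)$, and hence $A_s(0)\le\Psi$.

For the converse, work in the Fréchet space of sequences $(a_0,a_1,\ldots)$ of functions in $L^2_{\rm loc}(\mathbb R)$. The image $\mathcal N$ of the unit ball under $A\mapsto(A_{x_r})_{r\ge0}$ is convex and weakly compact. The set
$$\mathcal C=\{(a_r):[a_r]\le L\text{ for all }r,\ a_0(0)=\Psi\}$$
is convex and closed. To check closedness, subtract the Taylor polynomial at zero. The remainders are locally precompact in $C^p$ by the Arzelà–Ascoli theorem, and the polynomials lie in a finite-dimensional space.

Suppose that $\mathcal N$ and $\mathcal C$ are disjoint. The separation theorem and (9) give a finite family $F=(J_r)$ of compactly supported $L^2$ functions with
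$$\inf_{\mathcal C}\sum_r\int J_ra_r>v(F;G)^{1/2}.$$
Because the infimum is finite, $J_r$ annihilates polynomials of degree at most $p$ for $r\ge1$, and $J_0$ annihilates those that vanish at zero. The element $(\Psi,0,0,\ldots)$ of $\mathcal C$ shows that $\int J_0>0$. After normalization, $F$ is a filter and the infimum equals $\Psi-LB(F)$. This gives $U(F;G)<\Psi$, a contradiction.

Some $A$ in the unit ball therefore has $A_s(0)=\Psi$ and $[A_{x_r}]\le L$ for all $r$. The map $x\mapsto A_x$ is continuous into $L^2$ and the $x_r$ are dense, so $A$ is feasible. This proves (6).

We next record a smooth approximation. For each $\psi<\Psi$, there is
$$A(u)=\sum_{k=1}^{k_0}a_k(u)\,G\chi_k\quad\text{with}\quad \|A\|<1,\quad \sup_{x\in\Omega}[A_x]<L,\quad A_s(0)>\psi, \tag{10}$$
where $a_k\in C_c^\infty(\mathbb R)$, $\chi_k\in C_c^\infty(\operatorname{int}\Omega)$ and $G\chi=\int G_x\chi(x)\,dx$.

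To obtain it, convolve a maximizer with a narrow smooth probability density and multiply by a number slightly below one. The result satisfies the three strict inequalities and belongs to the Sobolev space $H^{p+2}(\mathbb R;\mathbb H)$. The three functionals are continuous on that space. The functions $G\chi$ are dense in $\mathbb H$, because elements of $\mathbb H$ are continuous and $\Omega$ is the closure of its interior. Hence sums of the form (10) are dense in the Sobolev space.

The inequalities in (10) persist when $(G_t,s)$ is replaced by $(G_{t'},s')$ for nearby $(t',s')$. So $\Psi$ is lower semicontinuous. It is upper semicontinuous as an infimum of continuous functions. Taking $A=aG_s$, with $a$ a small bump, shows that $\Psi>0$.

The criterion (5) depends on the covariance only through a finite positive semidefinite matrix. It is jointly continuous, strictly convex in $F$, and at least as large as its quadratic term. Its minimizer and minimum are therefore continuous functions of that matrix. In particular, $F_z$ and $\Psi_R(z)$ are continuous in $z$.

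Any filter can be approximated in $L^2$, with bounded supports, by dyadic piecewise linear functions. Its finitely many moment conditions can then be restored by adding small multiples of fixed functions of the same kind. Since $U$ is continuous under this approximation, $\Psi_R\downarrow\Psi$ pointwise. Dini's theorem makes the convergence uniform. □

### A.4 Proofs of Theorems 1(a) and 2(a)

By Lemma 2 and the continuity just established, $\widehat F-F_z\to0$ and $\widehat\Psi_R-\Psi_R\to0$ in probability. Under (U), both limits are uniform over $\mathcal Z_n$. Since $\int J_0=1$ and $J_0$ vanishes outside $[-R,R]$,
$$\Psi_R(z)\ge U(F_z;G_t)+1/(2R^2). \tag{11}$$
The last two terms in (7) are $o_p(h^\beta)$. Also, $\mu(\widehat F)-\mu(F_z)=o_p(h^\beta)$, because every component of $\widehat F-F_z$ annihilates polynomials of degree at most $p$.

*Proof of Theorem 1(a)* The statistic $S(F,z)$ is a linear combination of finitely many $O_p(1)$ statistics, one for each piecewise linear basis function and each $r\le R$. Thus
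$$S(\widehat F,z)=S(F_z,z)+o_p(1)=S^0(F_z,z)+o_p(1),$$
where the second equality uses Lemmas A.1(i) and A.2. Relation (8) and Lemma A.1(ii) give the normal limit, with $\mu_n(\lambda)=\mu(F_z)$. As $(nh)^{-1/2}=h^\beta/\kappa$, inequality (11) bounds each tail probability by
$$P\{\pm S^0(F_z,z)/\kappa>v(F_z;G_t)^{1/2}+1/(4R^2)\}+o(1)\le\theta+o(1).\qquad\square$$

*Proof of Theorem 2(a)* Condition on sites for which all relevant pairs are good. Lemma A.1(iii) with $K=d+2$ shows that the basis statistics are $O_p(\kappa)$ uniformly over $\mathcal Z_n$. Hence $S(\widehat F,z)-S(F_z,z)=o_p(\kappa)$ uniformly. Write $S_z=S(F_z,z)$ and $v_z=v(F_z;G_t)$. By (8) and Lemma A.2(iii), $\operatorname{Var}S_z=v_z+o(1)$ uniformly.

Fix $\delta,\eta>0$. Choose a subset of $\mathcal Z_n$ with at most $C_\delta/h$ points such that every $z\in\mathcal Z_n$ has a representative $z'$ in it with $|t-t'|\le\delta h$ and $|s-s'|\le\delta$. Apply Lemma A.1(iii) with $K=\gamma$. Since $n^{-\gamma}/h=\kappa^{-2\gamma}\to0$, with probability tending to one,
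$$|S_{z'}|\le\kappa(v_{z'}^{1/2}+2\eta)\quad\text{for all representatives }z'.$$

The filters $F_z$ are uniformly Lipschitz and uniformly continuous in $z$. Together with the $L^{q'}$ continuity of $\varepsilon_0$ and Lemmas A.1(i) and A.2(iii), this gives $\operatorname{sd}(S_z-S_{z'})\le\eta$ for small $\delta$ and large $n$. Lemma A.1(iii) with $K=d+2$ then yields $\max_z|S_z-S_{z'}|\le C\eta\kappa$ with probability tending to one, where $C$ depends only on $d$ and $\beta$.

Letting $\eta$ and $\delta$ decrease, we obtain
$$\max_{z\in\mathcal Z_n}\big\{|S_z|/\kappa-v_z^{1/2}\big\}_+=o_p(1).$$
By (7), $h^{-\beta}|\widehat\lambda(z)-\lambda(z)|\le U(F_z;G_t)+o_p(1)$ uniformly over $\mathcal Z_n$. Passing from the net to $\mathcal Z$ changes $\lambda$ by $O(1/n)=o(h^\beta)$, and (11) completes the proof. □

### A.5 Proofs of Theorems 1(b) and 2(b)

**Lemma A.3** *Assume (A1)–(A4), and let $\kappa$ and $h$ be as in (P) or (U). Fix $t\in(0,1)$ and a compact set $\Omega'$ with $s\in\Omega'\subset\Omega$. Suppose that $A$ satisfies (10) for some $\psi>0$, with the supremum taken only over $\Omega'$. Let $N\ge1$ and $Nh\to0$.*

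*Then there are constants $T>0$ and $v_0<1$ with the following property. For large $n$, there are functions $\phi_\omega\in\mathcal M$, $\omega\in\{-1,1\}^N$, such that*
$$\omega_l\,\phi_\omega(t+lTh,s)>\psi h^\beta,\qquad l=0,\ldots,N-1.$$
*If $\omega$ is uniformly distributed and $\lambda=\phi_\omega$, any rule that uses only responses at sites in $\Omega'$ identifies $\omega$ with probability at most $\Phi(\kappa v_0^{1/2})^N$.*

*Proof* Let $\eta_0$ be a smooth cutoff with values in $[0,1]$ that equals one on $\Omega'$. Put
$$\Gamma_k(x)=\eta_0(x)\sum_jV_j^{\chi_k}(t,t,x),$$
which equals $G_t\chi_k$ on $\Omega'$. If the support of $\eta_0$ is close enough to $\Omega'$, there is $L'\in(0,L)$ with $[\sum_ka_k\Gamma_k(x)]\le L'$ for all $x\in\mathbb R^d$.

Take $T$ so large that all $a_k$ vanish outside $[-T/4,T/4]$. For $\omega\in\mathbb R^N$, put $a_k^\omega(u)=\sum_l\omega_la_k(u-lT)$, and define
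$$\zeta_\omega=h^\beta\sum_{k,i}a_k^\omega\Big(\frac{t_i-t}h\Big)\int\varepsilon_0(t_i,x)\chi_k(x)\,dx,$$
$$\phi_\omega(t',x)=h^\beta\eta_0(x)\sum_{k,j}a_k^\omega\Big(\frac{t'-t-j/n}h\Big)V_j^{\chi_k}(t',t'-j/n,x).$$
Both are linear in $\omega$. For large $n$,
$$\phi_\omega(t_i,x)=\operatorname{Cov}\{\varepsilon_0(t_i,x),\zeta_\omega\},\qquad x\in\Omega'. \tag{12}$$

*Smoothness.* Uniformly over sign vectors,
$$h^{-\beta}\phi_\omega(t+hu,hx)=\sum_ka_k^\omega(u)\Gamma_k(hx)+o(1)\quad\text{in }C^{p+1}(\mathbb R^{1+d}). \tag{13}$$
Indeed, for fixed $j$ we have $j/(nh)\to0$, and $hu\to0$ on the support of $a_k^\omega$. Every derivative that falls on $\eta_0V_j^{\chi_k}$ gains a factor $h$. The $j$th term is bounded by $C\|V_j^{\chi_k}\|_{C^{p+1}}$, so dominated convergence gives (13). The stated values of $\phi_\omega$ follow, and so does $|\phi_\omega|\le M$.

The rescaling in (13) preserves $[\cdot]$. The derivatives of order $p$ of the main term that involve $x$ have $C^1$ norm $O(h)$, so only its $p$th derivative in $u$ matters. That derivative is bounded by a constant independent of $T$. For large $T$, its Hölder ratio is thus at most $L'$ over pairs at distance at least $T/2$. A closer pair involves at most one bump, and its ratio is at most $L'+O(h)$. Hence $\phi_\omega\in\mathcal M$ for large $n$.

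*Information.* Expand $\operatorname{Var}\zeta_\omega$ by lags, using $h^{2\beta}=\kappa^2/(nh)$. By the Cauchy–Schwarz inequality, lag $j$ contributes at most $C\kappa^2|\omega|^2\sup|V_j|$ in absolute value. For fixed $j$ and large $n$, only products within the same bump are nonzero. By Riemann approximation, the contribution divided by $\kappa^2|\omega|^2$ converges, uniformly in $\omega\ne0$, to
$$\sum_{k,k'}\int a_ka_{k'}\iint V_j(t,t;x,x')\chi_k(x)\chi_{k'}(x')\,dx\,dx'.$$
These limits sum to $\|A\|^2$. Taking $v_0\in(\|A\|^2,1)$ gives $\operatorname{Var}\zeta_\omega\le v_0\kappa^2|\omega|^2$ for all real $\omega$ and large $n$.

Condition on the sites. The responses in $\Omega'$ form a vector with law $N(H\omega,\Sigma)$ for some matrix $H$. By (12) and the Cauchy–Schwarz inequality,
$$(e^TH\omega)^2\le v_0\kappa^2|\omega|^2\,e^T\Sigma e$$
for all vectors $e$ and $\omega$. Therefore $HH^T\preceq v_0\kappa^2\Sigma$.

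The responses can consequently be generated as $HX+W$. Here $X\sim N\{\omega,(v_0\kappa^2)^{-1}I\}$, and $W$ is an independent centered Gaussian vector whose law does not depend on $\omega$. No rule does better than the Bayes rule based on $X$. That rule takes the signs of the coordinates and succeeds with probability $\Phi(\kappa v_0^{1/2})^N$. □

We may assume $\epsilon<1$. Apply the lemma with $\Omega'=\Omega$ and $\psi=(1-\epsilon/2)\Psi(z)$.

For Theorem 1(b), take $N=1$ and guess $\omega$ by the sign of $T_n$. For one of the two values of $\omega$, the guess is wrong with probability at least $1-\Phi(\kappa v_0^{1/2})>\theta$. A wrong guess means an error larger than $\psi h^\beta$ in the direction $-\omega$.

For Theorem 2(b), take $z\in O$ and $N=\lfloor1/(h\log n)\rfloor$. The points $(t+lTh,s)$ converge uniformly to $z$, and $\Psi$ is continuous. For large $n$, the event in the theorem therefore forces $T_n$ to have the correct sign at all of them. Finally,
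$$N\{1-\Phi(\kappa v_0^{1/2})\}\ge cN\kappa^{-1}n^{-\gamma v_0}\to\infty,$$
so $\Phi(\kappa v_0^{1/2})^N\to0$. □

### A.6 Proof of Theorem 3

Write $G=G_t$ and $g=g(z)$. The constant $c_\beta$ is positive, and it is finite by comparison with any filter that has only the component $J_0$. Rescaling gives
$$\sup\{a(0):[a]\le L_1,\ \|a\|\le\delta\}=c_\beta L_1^\gamma\delta^{2\beta\gamma}. \tag{14}$$

(a) A feasible $A$ has $\|A_s\|\le g^{1/2}$, so (6) and (14) give $\Psi\le\Psi_0$. The function $A=aG_s/g$ has $A_s=a$. It is feasible exactly when $\|a\|\le g^{1/2}$ and $[a]\le L/\Lambda$. Hence $\Psi\ge\Lambda^{-\gamma}\Psi_0$. If $G$ has rank one, every $A$ has this form, and equality holds.

If $\Lambda=1$, the two bounds coincide. Conversely, suppose that $\Psi=\Psi_0$, and let $A$ attain (6). By (14), $[A_s]=L$ and $\|A_s\|=g^{1/2}$. Equality in the Cauchy–Schwarz inequality forces $A=A_sG_s/g$ almost everywhere. Then $\sup_x[A_x]=\Lambda L$, and feasibility gives $\Lambda=1$.

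(b) Put $\vartheta'=G(x,s)/G(x,x)$ and split $A_s=\vartheta'A_x+(A_s-\vartheta'A_x)$. For feasible $A$, the first term has seminorm at most $\vartheta L$ and norm at most $g^{1/2}$. The second has seminorm at most $(1+\vartheta)L$ and norm at most
$$\|G_s-\vartheta'G_x\|=\{g(1-\varrho^2)\}^{1/2}.$$
Apply (14) to each term.

(c) Let $0<\psi<\Psi_0(z)$. By (14) and the smoothing argument used for (10), there is $a\in C_c^\infty(\mathbb R)$ with $\|a\|<g^{1/2}$, $[a]<L$ and $a(0)>\psi$. Let $\chi\in C_c^\infty(\operatorname{int}\Omega)$ be a probability density concentrated near $s$, so that $G\chi$ is close to $G_s$ in $\mathbb H$.

Then $A=aG\chi/g$ satisfies $\|A\|<1$ and $A_s(0)>\psi$. It also satisfies $\sup_{x\in\Omega'}[A_x]<L$, where $\Omega'$ is the intersection of $\Omega$ with a small closed ball about $s$. For large $n$, local estimators at the points $(t+lTh,s)$ use only responses in $\Omega'$. Lemma A.3 and the two arguments that follow it now apply with $\Psi_0$ in place of $\Psi$. □
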